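# A short proof that the empirical Bayes classifier finds the correct order of features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chatterjee and Hall proposed a classifier that adds features one at a time, each chosen to minimise the leave-one-out error of a kernel rule. Their main theorem states that, for independent features, the method recovers the ideal order of a diverging number of them and agrees with the Bayes rule. As printed, both assertions are false, even for Normal data. We give a short proof of a corrected theorem, with the original ranges of dimension, bandwidth and number of selected features, and show that the corrections cannot be avoided. One identity for the derivative of the error rate replaces the original expansions, and one additive bound replaces the analysis of relative errors. We also treat the first few selection steps, which the original argument leaves unproved.

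KEYWORDS. Bayes rule, concentration function, forward selection, kernel classifier, leave-one-out error.

SHORT TITLE. Order of features.

## 1 Introduction

When information about a class label is spread over many features, it is natural to add features to a classifier in order of usefulness. Chatterjee and Hall (2009), referred to below as CH, do this with kernel density estimators and leave-one-out error rates. Their Theorem 5.1 concerns independent features with square-summable location shifts $\nu_k$, and a number $q_0=o(\log n)$ of selection steps. It asserts that, outside an event of polynomially small probability, the features are selected in the ideal order and a new observation receives the correct label. We write CH(5.6), and so on, for formulae in that paper.

That statement cannot be proved literally, because it needs two corrections. First, features can be ordered only if their shifts can be told apart, so the lower bound on $\nu_{q_0}^2$ must be placed on the gaps between the $\nu_k^2$. Secondly, the polynomial rate holds for agreement with the smoothed Bayes rule on the selected features, which is the comparison made in CH(B.18). Agreement with the full Bayes rule has probability tending to 1, at no guaranteed rate, and agreement with the true label does not. Theorem 3.1 is the corrected result, and Proposition 3.2 shows that both corrections are needed. Section 3.1 lists the assumptions that CH make outside the statement of their theorem and that we retain.

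Our proof has two main simplifications. We differentiate the error rate with respect to the shift of the new feature, after moving that shift into the density. This replaces the truncated expansions in Appendices A.1 and A.2 of CH, and compares two features even when the ratio of their shifts is close to 1. We then work with the difference of the two density estimators instead of their ratio. A single uniform bound, from Hoeffding's inequality, replaces Lemma 1 of CH, its five-step proof and the verification of its four conditions. The first few selections need a separate argument, because the two densities may then almost coincide. CH assert this step without proof, and we supply one.

We know of no proof other than that of CH. From it we keep the smoothed rule as an intermediary, the separate treatment of early steps, the Lipschitz bound for standardisation and the use of a bounded density for the log-likelihood ratio. Combining a deviation bound with a margin bound is standard for plug-in rules (Audibert and Tsybakov (2007)). The analysis of leave-one-out errors through stability goes back to Rogers and Wagner (1978) and, for kernel rules, to Devroye and Wagner (1979), whose idea of excluding near ties we follow. Their mean square bound is too weak for a union over polynomially many features, so we use the multivariate inequality of Esseen (1966). Other approaches to selection among many weak features include those of Fan and Fan (2008) and Hall et al. (2009).

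## 2 Model and methodology

### 2.1 Bayes rule and smoothed Bayes rule

Let $W,W_1,W_2,\ldots$ be independent, with a symmetric, positive, continuously differentiable density $\phi$. Let $\nu_1,\nu_2,\ldots$ be fixed, with $\sum_k\nu_k^2<\infty$. A vector from population $\Pi_1$ is distributed as $(W_1,\ldots,W_p)$, and one from $\Pi_2$ as $(W_1-\nu_1,\ldots,W_p-\nu_p)$. We observe independent vectors $X_{ji}$ from $\Pi_j$, for $1\le i\le n_j$. An independent vector $Z$ comes from either population with probability $\frac12$. Its true label is $L(Z)$, and the Bayes rule based on all $p$ features gives it the label $\widetilde L(Z)$.

For a symmetric kernel $K$ and $h\ge0$, put
$$\mu_h(u)=\int K(v)\,\phi(u-hv)\,dv,\qquad \lambda_h=\log\mu_h,\qquad D_{\nu,h}=\lambda_h(W+\nu)-\lambda_h(W).$$
Thus $\mu_0=\phi$. A *list* is a sequence $A=(k_1,\ldots,k_q)$ of distinct indices, and $(A,k)$ is $A$ with $k$ appended. Given bandwidths $\vec h=(h_1,h_2,\ldots)$, define
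$$d_A(x)=\prod_{\ell=1}^q\mu_{h_\ell}(x_\ell)-\prod_{\ell=1}^q\mu_{h_\ell}(x_\ell+\nu_{k_\ell}),\qquad x\in\mathbb R^q. \tag{2.1}$$
We apply such functions to $p$-vectors by extracting the components in $A$.

Any function $d$ defines a rule, which chooses $\Pi_1$ when $d>0$ and $\Pi_2$ otherwise. The rule defined by $d_A$ is the *smoothed Bayes rule*, and $R_{\vec h}(A)$ is its error rate. In particular $R_0(A)$ is the Bayes error for the features in $A$. The ideal index $k_q^0$ minimises $R_0(k_1^0,\ldots,k_{q-1}^0,k)$ over unused $k\le p$.

Under $\Pi_1$, the logarithm of the ratio of the two products in (2.1) is
$$\Lambda_{A,\vec h}=\sum_{\ell=1}^q\{\lambda_{h_\ell}(W_{k_\ell})-\lambda_{h_\ell}(W_{k_\ell}+\nu_{k_\ell})\}.$$
Let $F_{A,\vec h}$ be its distribution function. The reflection $z_k\mapsto-\nu_k-z_k$ interchanges the two populations and the two products, so under $\Pi_2$ the log-ratio is distributed as $-\Lambda_{A,\vec h}$. If $F_{A,\vec h}$ is continuous it follows that
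$$R_{\vec h}(A,k)=E\,F_{A,\vec h}(D_{\nu_k,h_{q+1}}). \tag{2.2}$$

### 2.2 Empirical Bayes rule

Let $\hat\sigma_{jk}^2$ be the sample variance of feature $k$ in sample $j$, and put $\widehat X_{jik}=X_{jik}/\hat\sigma_{jk}$. With $K_q(x)=\prod_{\ell\le q}h_\ell^{-1}K(x_\ell/h_\ell)$, the classifier of CH for the list $A$ is defined by
$$\hat d(x)=\frac1{n_1}\sum_{i}K_q(x-\widehat X_{1i})-\frac1{n_2}\sum_iK_q(x-\widehat X_{2i}).$$
Write $\hat d_{-ji}$ for this function computed without $X_{ji}$. The estimated error rate is
$$\widehat R(A)=\frac1{2n_1}\sum_iI\{\hat d_{-1i}(X_{1i})\le0\}+\frac1{2n_2}\sum_iI\{\hat d_{-2i}(X_{2i})>0\}.$$
The index $\hat k_q$ minimises $\widehat R(\hat k_1,\ldots,\hat k_{q-1},k)$ over unused $k\le p$. For $\widehat A=(\hat k_1,\ldots,\hat k_{q_0})$, let $\widehat L(Z)$ and $L^*(Z)$ be the labels given by $\hat d$ and $d_{\widehat A}$, respectively.

## 3 Theoretical properties

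### 3.1 Regularity conditions

We assume that, for constants $B>0$ and $\xi\in(0,\frac12)$,
$$\begin{array}{l}
\text{(a) } K \text{ is a symmetric, compactly supported, Lipschitz probability density;}\\
\text{(b) } n_1\asymp n_2\asymp n,\quad q_0\le p=O(n^B),\quad q_0\to\infty,\quad q_0=o(\log n);\\
\text{(c) } \max_\ell h_\ell\to0,\quad (\min_{\ell\le q_0}h_\ell)\prod_{\ell\le q_0}h_\ell\ge n^{-\xi};\\
\text{(d) } W \text{ has unit variance and sufficiently many finite moments.}
\end{array}\tag{3.1}$$
For $h>0$ let $\mu_h$ be three times differentiable, and put
$$a_1=\frac{|\mu_h'(W)|}{\mu_h(W)},\qquad a_2=\frac{|\mu_h''(W)|}{\mu_h(W)},\qquad a_3=\sup_{|v|\le t}\frac{|\mu_h'''(W+v)|}{\mu_h(W)}.$$
We require that, for some $r,t,h_0>0$, some $s>1$ and some fixed list $J$,
$$\sup_{0<h\le h_0}E\{\mu_h(W)^{-r}\}<\infty,\tag{3.2}$$
$$\sup_{0<h\le h_0}E(a_1^{2s}+a_2^s+a_3)<\infty,\tag{3.3}$$
$$\Lambda_{J,\vec h}\text{ has a density that is bounded uniformly over bandwidths in }(0,h_0],\tag{3.4}$$
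$$k_1^0,\ldots,k_{q_0}^0\text{ are uniquely defined for all large }n.\tag{3.5}$$
We may suppose that $\nu_k\ne0$ for $k\in J$.

Condition (3.1) comes from CH(5.6), CH(5.10) and the statement of their theorem. Condition (3.2) is weaker than CH(5.7), (3.3) is CH(5.8), and (3.4) follows from CH(5.9) by Fourier inversion. We read CH(5.8) and CH(5.9) as uniform in the bandwidths used. CH assume (3.5) in Step 5 of their Appendix B.

Equal priors are part of their model, and positivity and smoothness of $\phi$ follow from the assumptions of their Appendix A.2. They assume symmetry of $\phi$ when introducing the model in section 1. We make no claim for asymmetric $\phi$, where $E\lambda_h'(W)$ need not vanish.

Two further conditions are used only for the ordering. Put
$$\theta(A,\vec h)=\sum_{k\notin A}\nu_k^2+\max_\ell h_\ell,\qquad \Lambda=\sum_{k=1}^\infty\{\lambda_0(W_k)-\lambda_0(W_k+\nu_k)\}.$$
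The series converges in probability, by Lemma 2 below. Let $F$ be its distribution function. We assume that
$$\begin{array}{l}\text{as }\theta(A,\vec h)\to0,\text{ with }\vec h=0\text{ allowed, the first two derivatives of }F_{A,\vec h}\text{ are eventually}\\ \text{continuous and uniformly bounded, and converge locally uniformly to those of }F.\end{array}\tag{3.6}$$
This is a precise form of the assumption made in parentheses in Appendix A.2 of CH. It holds for Normal data, and whenever the integral in CH(5.9) stays bounded after a weight $1+u^2$ is inserted; see Appendix A.5. We do not claim that it is necessary.

Finally, let $\nu_{(1)}^2\ge\cdots\ge\nu_{(p)}^2$ be the ordered values of $\nu_1^2,\ldots,\nu_p^2$, with $\nu_{(p+1)}=0$. In place of the condition $n^{-\eta}=o(\nu_{(q_0)}^2)$ of CH we require
$$n^{-\eta}=o(\Delta_n),\qquad\text{where }\Delta_n=\min_{q\le q_0}\big(\nu_{(q)}^2-\nu_{(q+1)}^2\big).\tag{3.7}$$
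The two conditions are equivalent if $\sup_k|\nu_{k+1}/\nu_k|<1$. If $\nu_k=k^{-a}$ with $a>\frac12$, then (3.7) holds for every $\eta>0$ and every $q_0=o(\log n)$.

### 3.2 The empirical rule recovers the ideal order and agrees asymptotically with the Bayes rule

**Theorem 3.1.** *Assume* (3.1)–(3.5), *and put* $\eta=(\frac12-\xi)\min(r,1)/10$. *The following hold however ties in $\widehat R$ are broken.*

(i) *If* (3.6) *and* (3.7) *hold, then*
$$P(\hat k_q=k_q^0\ \text{ for }\ 1\le q\le q_0)=1-O(n^{-1}).$$

(ii) *Whether or not* (3.6) *and* (3.7) *hold,*
$$P\{\widehat L(Z)=L^*(Z)\}=1-O(n^{-\eta}),\qquad P\{\widehat L(Z)=\widetilde L(Z)\}\to1.$$

### 3.3 The corrections cannot be avoided

In the next result, any ties left by the tie-breaking rule of CH are broken at random.

**Proposition 3.2.** *Let $\phi$ be standard Normal, let $K$ satisfy* (3.1)(a), *and take $n_1=n_2=p=n$,*
$$\nu_{2j-1}=2^{-j}+e^{-j^2},\qquad \nu_{2j}=2^{-j},\qquad q_0=2\lceil(\log n)^{1/2}\rceil,\qquad h_\ell=n^{-\xi/(q_0+1)}.$$
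*Then the hypotheses of Theorem 5.1 of CH hold for every $\eta>0$, as do* (3.1)–(3.6). *However,*

(i) $\limsup P(\hat k_q=k_q^0\text{ for }1\le q\le q_0)\le\frac12$;

(ii) $\liminf P\{\widehat L(Z)\ne L(Z)\}>0$;

(iii) $P\{\widehat L(Z)\ne\widetilde L(Z)\}\ge c\,\nu_{q_0+1}^2=n^{-o(1)}$, *where $c>0$.*

The proof applies to Normal data with any strictly decreasing, positive, square-summable shifts. It gives (i) whenever $\Delta_n=o(n^{-1})$, so (3.7) is necessary apart from the value of $\eta$. It always gives the inequality in (iii). Since $q_0$ may diverge arbitrarily slowly, no rate depending only on $n$ can be attached to the last assertion of Theorem 3.1.

## Appendix A

Below, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. We use three classical inequalities.

- *Hoeffding (1963).* The mean of $m$ independent variables in $[0,b]$ differs from its expectation by more than $x$ with probability at most $2\exp(-2mx^2/b^2)$.
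- *Marcinkiewicz–Zygmund.* The mean of $m$ independent copies of a centred variable with finite $\beta$th moment, $\beta\ge2$, has $\beta$th absolute moment $O(m^{-\beta/2})$.
- *Esseen (1966)*; see Nguyen and Vu (2013, Lemma 6.2). A random vector $Y$ in $\mathbb R^M$ lies in a given ball of radius $\varrho$ with probability at most $C_M\varrho^M\int_{|u|\le1/\varrho}|Ee^{iu\cdot Y}|\,du$.

### A.1. *Derivative with respect to a shift*

**Lemma 1.** *Let $g$ be twice continuously differentiable with $|g|,|g'|,|g''|\le C_0$, let $0\le h\le h_0$, and write $D=D_{\nu,h}$. Then $\rho(\nu)=Eg(D)$ is even, and for $\nu\neq0$,*
$$\frac{\rho'(\nu)}{\nu}=E\left[\frac{g'(D)-g'(0)}\nu\,\lambda_h'(W)-\frac{g(D)-g(0)}\nu\,\lambda_0'(W)\right].\tag{A.1}$$
*For fixed $C_0$, the variable in brackets is uniformly integrable over $g$, $h$ and $\nu$. Also $P(|D|>1)\le C\nu^2$.*

*Proof.* For $h>0$ and $|\nu|\le t$, Taylor's theorem gives $|e^D-1|\le|\nu|a_1+\nu^2a_2+|\nu|^3a_3$. Hence
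$$\min(1,|D|)\le2\min(1,|e^D-1|)\le2|\nu|\,(a_1+a_2^{1/2}+a_3^{1/3}).$$
By (3.3), $\min(1,|D|)/|\nu|$ has a uniformly bounded moment of order $\min(2s,3)>2$. The same is trivially true for $|\nu|>t$. Fatou's lemma extends the bound to $h=0$ and, on letting $\nu\to0$, to $\lambda_h'(W)$. Both numerators in the brackets are at most $2C_0\min(1,|D|)$ in absolute value. The last two assertions now follow from the Cauchy–Schwarz and Markov inequalities.

Next write
$$\rho(\nu)=\int g\{\lambda_h(y)-\lambda_h(y-\nu)\}\,\phi(y-\nu)\,dy.$$
Differentiation gives $\rho'(\nu)=E\{g'(D)\lambda_h'(W)-g(D)\lambda_0'(W)\}$. This is justified by Fubini's theorem, because the differentiated integrand has bounded $L_1$ norm and the last expectation is continuous in $\nu$. By symmetry, $\rho$ is even and $E\lambda_h'(W)=E\lambda_0'(W)=0$. This gives (A.1). $\square$

### A.2. *The ideal order*

**Lemma 2.** (a) *The series $\Lambda$ converges in probability, and $\Lambda_{A,\vec h}\to\Lambda$ in probability as $\theta(A,\vec h)\to0$.*

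(b) *For fixed $q$, the list $A_q=(k_1^0,\ldots,k_q^0)$ is the same for all large $n$, and $\inf_{k\notin A_q}R_0(A_{q-1},k)>R_0(A_q)$. Every $k$ with $\nu_k\ne0$ belongs to some $A_q$.*

(c) *Under* (3.6) *there are $c,\theta_0>0$ such that, if $\theta(A,\vec h)\le\theta_0$, $k,k'\notin A$ and $|\nu_k|\le|\nu_{k'}|$, then*
$$R_{\vec h}(A,k)-R_{\vec h}(A,k')\ge c\,(\nu_{k'}^2-\nu_k^2).$$

*Proof.* (a) We truncate as in Kolmogorov's three-series theorem. Take $g$ smooth and compactly supported, with $g(x)=x$ on $[-1,1]$. Lemma 1, applied to $g$ and $g^2$, gives
$$|Eg(D)|+E\{g(D)^2\}+P\{g(D)\ne D\}\le C\nu^2.$$
By Chebyshev's inequality, a sum of terms with indices exceeding $m$ therefore tends to zero in probability as $m\to\infty$, uniformly in the choice of terms and bandwidths. Each of the other terms converges, because $\lambda_h\to\lambda_0$ pointwise. This proves (a), and shows that every subseries of $\Lambda$ converges.

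For (b) and (c) we need the following fact. If a subseries $\Lambda'$ of $\Lambda$ includes a nonzero shift $\nu$, then for some $a,c>0$,
$$P(\Lambda'\in U)\ge c\,|U|\quad\text{for all intervals }U\subseteq[-a,a].\tag{A.2}$$
Indeed, $T(w)=\lambda_0(w)-\lambda_0(w+\nu)$ is odd about $-\nu/2$, and is not identically zero because $\phi$ is not periodic. So on some compact interval $T$ takes every value in a range $[-2a,2a]$. There $T$ is Lipschitz and $\phi$ is bounded below, whence $P\{T(W)\in U\}\ge c|U|$ for intervals $U\subseteq[-2a,2a]$. The sum of the other terms lies in $[-a,a]$ with positive probability, because its tail is small and each term has 0 in its support. Independence gives (A.2).

(b) Suppose that $A_{q-1}$ is fixed for large $n$, the empty list having error $\frac12$. The numbers $R_0(A_{q-1},k)$ are at most $R_0(A_{q-1})$. They tend to that value as $k\to\infty$, since $\phi(\cdot+\nu_k)\to\phi$ in $L_1$. By (3.5) and $p\to\infty$, they therefore have a unique minimum, separated from the other values. The first assertion follows by induction, and in particular $\nu_{k_1^0}\ne0$.

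Suppose that $\nu_k\ne0$ and $k$ is never chosen. Let $T_k$ be the $k$th term of $\Lambda$, and let $\Lambda'$ be the limit of $\Lambda_q=\Lambda_{A_q,0}$. Counting only the decisions for $\Pi_1$ that feature $k$ would reverse, we obtain
$$R_0(A_q)-R_0(A_{q+1})\ge R_0(A_q)-R_0(A_q,k)\ge\tfrac12E\big\{(e^{-\Lambda_q-T_k}-1)_+\,I(\Lambda_q>0)\big\}.$$
Applying (A.2) to the independent variables $\Lambda'$ and $T_k$ gives $P(0<\Lambda'<-T_k)>0$. By Fatou's lemma the right-hand side has a positive lower limit. The left-hand side is summable in $q$, a contradiction.

(c) Apply Lemma 1 with $g=F_{A,\vec h}$ and with $h$ the next bandwidth, and let $\theta(A,\vec h)\to0$ and $\nu\to0$. Both $D/\nu$ and $\lambda_h'(W)$ converge pointwise to $\lambda_0'(W)$. By (3.6) and uniform integrability,
$$\rho'(\nu)/\nu\to\{F''(0)-F'(0)\}\,E\{\lambda_0'(W)^2\}.$$
For continuous, compactly supported $\psi$, reflection gives $E\psi(-\Lambda_{A,0})=E\{e^{-\Lambda_{A,0}}\psi(\Lambda_{A,0})\}$, since both sides are the same expectation under $\Pi_2$. In the limit $F'(-x)=e^{-x}F'(x)$, so $F''(0)=\frac12F'(0)$. Also $F'(0)>0$, by (A.2). Thus $\rho'(\nu)/\nu\le-2c$ whenever $\theta(A,\vec h)$ and $\nu^2$ are at most some $\theta_0$. Now integrate from $|\nu_k|$ to $|\nu_{k'}|$, and use (2.2) and the evenness of $\rho$. $\square$

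### A.3. *Accuracy of the estimated error rate*

Here lists are drawn from $\{1,\ldots,p\}$ and have length at most $q_0$. We write $P_j$ for probability with respect to a fresh vector from $\Pi_j$, the data being held fixed.

**Lemma 3.** *Each of the following has probability $1-O(n^{-1})$.*

(a) $|\widehat R(A)-R_{\vec h}(A)|\le Cn^{-\eta}$ *for all lists $A$ containing the indices in $J$.*

(b) $|\widehat R(A)-R_0(A)|\le\epsilon$ *for all lists $A$ of length $q$, where $q$ and $\epsilon>0$ are fixed.*

*Proof. Step 1: A uniform bound.* Put $\gamma=(\frac12-\xi)/5$ and $b=n^{\xi+\gamma}=n^{1/2-4\gamma}$. Since $C^{q_0}=n^{o(1)}$, condition (3.1) shows that $b$ bounds both $K_q$ and its Lipschitz constant in the maximum norm. By the Markov and Marcinkiewicz–Zygmund inequalities, with probability $1-O(n^{-1})$,
$$|X_{jik}|\le n^\gamma,\qquad|Z_k|\le n^\gamma,\qquad|\hat\sigma_{jk}-1|\le n^{\gamma-1/2}\qquad\text{for all }i,j,k.$$
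A moment of order $2(B+1)/\gamma$ suffices for this.

On this event, deleting one observation changes each scale by $O(n^{2\gamma-1})$, and each standardised value by $O(n^{3\gamma-1})$. Hence
$$\sup|\hat d_{-ji}-\hat d|\le\tau\equiv Cn^{-1/2-\gamma}.\tag{A.3}$$
Similarly, replacing all scales by 1 changes $\hat d$ by $O(bn^{2\gamma-1/2})=O(n^{-2\gamma})$. The unscaled estimator has mean $d_A$. By Hoeffding's inequality, its error at a given point exceeds $n^{-2\gamma}$ with probability at most $4\exp(-cn^{4\gamma})$.

Apply this to every list and every point of a grid of mesh $n^{-1}$ in $[-n^\gamma,n^\gamma]^q$. There are $\exp\{o(\log^2n)\}$ cases, and interpolation between grid points costs $O(b/n)$. So, with probability $1-O(n^{-1})$, for all $A$, $j$ and $i$,
$$|\hat d-d_A|,\ |\hat d_{-ji}-d_A|\le\delta\equiv Cn^{-2\gamma}\quad\text{on }[-n^\gamma,n^\gamma]^q.\tag{A.4}$$

*Step 2: Proof of* (a). Under $\Pi_1$ we have $d_A=Y\{1-\exp(-\Lambda_{A,\vec h})\}$, where $Y=\prod_\ell\mu_{h_\ell}(W_{k_\ell})$. If $|d_A|\le\delta$, one of the two factors is at most $\delta^{1/2}$ in absolute value. By (3.2), $EY^{-r}\le C^q$, and by (3.4), $\Lambda_{A,\vec h}$ has a uniformly bounded density. Markov's inequality and reflection therefore give
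$$P_j(|d_A|\le\delta)\le C^q\delta^{r/2}+C\delta^{1/2}\le Cn^{-\eta}\qquad(j=1,2).\tag{A.5}$$

By (A.4), $\hat d_{-ji}$ and the nonrandom function $d_A$ classify $X_{ji}$ alike unless $|d_A(X_{ji})|\le\delta$. Consider, in each sample, the proportion of such observations and the proportion misclassified by $d_A$. By Hoeffding's inequality, with probability $1-O(n^{-1})$ these are within $n^{-1/4}$ of their means for all lists. This proves (a).

*Step 3: Near ties are rare.* For the rest of the proof $q$ is fixed. Let $d_\sigma$ be the version of $\hat d$ computed with nonrandom scales $\sigma\in[\frac12,2]^{2q}$ whose components are multiples of $n^{-1}$. There are polynomially many pairs $(A,\sigma)$. Fix a cube $G\subset\mathbb R^q$ with $P_j(G)\ge1-\epsilon$ for all $A$ and $j$. We claim that, with probability $1-O(n^{-1})$,
$$\mathcal T=\{x\in G:|d_\sigma(x)|\le4\tau\}\text{ has volume at most }\epsilon,\text{ for every }(A,\sigma).\tag{A.6}$$

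Fix $M$, and call $(x_1,\ldots,x_M)\in G^M$ *separated* if the functions $K_q(x_m-\cdot)$ have disjoint supports. For such a tuple let $V$ have components $V_m=K_q(x_m-X)$, where $X$ is an observation from $\Pi_1$ divided by its scales in $\sigma$. The density of $X$ is bounded above and below near $G$. Hence
$$EV_m=O(1),\qquad EV_m^2\ge c\big/\textstyle\prod_{\ell\le q} h_\ell\to\infty,\qquad V_mV_{m'}=0\quad(m\ne m').$$
Thus $|V|\le b$, and all eigenvalues of the covariance matrix of $V$ eventually exceed 1. Let $V'$ be an independent copy of $V$. Since $\cos y\le1-y^2/4$ for $|y|\le2$,
$$|Ee^{iu\cdot V}|^2=E\cos\{u\cdot(V-V')\}\le e^{-|u|^2/2}\qquad\text{for }|u|\le1/b.$$

Condition on the second sample. If the tuple lies in $\mathcal T^M$, then a sum of $n_1$ independent copies of $V$ lies in a specified ball of radius $\varrho=4\tau n_1M^{1/2}\asymp n^{1/2-\gamma}$. Since $\varrho\ge b$, Esseen's inequality bounds the probability of this by $C(\varrho/n_1^{1/2})^M=O(n^{-\gamma M})$.

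The tuples that are not separated have volume $o(1)$, because the bandwidths tend to zero. So if $\mathcal T$ has volume greater than $\epsilon$, the separated tuples in $\mathcal T^M$ have volume at least $\epsilon^M/2$. By Fubini's theorem and Markov's inequality this has probability $O(n^{-\gamma M})$, uniformly in $(A,\sigma)$. Taking $M$ large proves (A.6).

*Step 4: Proof of* (b). Split each sample into blocks of sizes between $\log^2n$ and $3\log^2n$. Dropping the terms of a block $\mathcal B$ from $d_\sigma$ gives a function $d_{\sigma,\mathcal B}$. It is independent of that block, and differs from $d_\sigma$ by at most $Cbn^{-1}\log^2n\le\tau$.

For $\mathcal B$ in sample $j$, apply Hoeffding's inequality conditionally on the other data. With probability $1-O(n^{-1})$, for all $(A,\sigma,\mathcal B)$ and both signs, the average of $I\{d_{\sigma,\mathcal B}(X_{ji})\le\pm3\tau\}$ over $\mathcal B$ is within $\epsilon$ of $P_j(d_{\sigma,\mathcal B}\le\pm3\tau)$.

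Now choose $\sigma$ by rounding the sample scales, so that $\sup|d_\sigma-\hat d|\le\tau$. By (A.3), $I\{\hat d_{-ji}(X_{ji})\le0\}$ lies between the two indicators just considered. Hence the error rate $R(d_\sigma)$ of the rule $d_\sigma$ satisfies
$$|\widehat R(A)-R(d_\sigma)|\le\epsilon+\max_jP_j(|d_\sigma|\le4\tau)\le2\epsilon+(\sup\phi)^q\epsilon,$$
by (A.6). Here $\phi$ is bounded because $\int|\phi'|=E|\lambda_0'(W)|<\infty$.

Let $f_1,f_2$ be the population densities of the features in $A$. Wherever $d_\sigma$ disagrees with the Bayes rule we have $|f_1-f_2|\le|d_\sigma-(f_1-f_2)|$. This gives the usual plug-in bound (Devroye et al. (1996, Chapter 2)):
$$0\le R(d_\sigma)-R_0(A)\le\epsilon+\tfrac12\int_G|d_\sigma-(f_1-f_2)|.$$
The integral tends to zero uniformly in $A$, by (A.4) and the locally uniform convergence of $\mu_h$ to $\phi$. Since $\epsilon$ is arbitrary, (b) follows. $\square$

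### A.4. *Proof of Theorem 3.1*

By Lemmas 2(b) and 3(b), for each fixed $q_1$,
$$P\{(\hat k_1,\ldots,\hat k_{q_1})=A_{q_1}\}=1-O(n^{-1}).\tag{A.7}$$

(i) Using Lemma 2(b), choose $q_1$ so that $A_{q_1}$ contains $J$ and $\sum_{k\notin A_{q_1}}\nu_k^2\le\theta_0/2$. Work on the events in (A.7) and Lemma 3(a). Suppose that $q_1<q\le q_0$, and that the empirical and ideal procedures have produced the same list $A$ of length $q-1$.

Let $k'\le p$ be the unused index with the largest $|\nu_{k'}|$. Its rank is at most $q$, so $\nu_{k'}^2-\nu_k^2\ge\Delta_n$ for every other unused $k\le p$. Lemma 2(c) with $\vec h=0$ gives $k_q^0=k'$. With the actual bandwidths it gives
$$\widehat R(A,k)-\widehat R(A,k')\ge c\Delta_n-2Cn^{-\eta}>0,$$
so $\hat k_q=k'$ as well. Part (i) follows by induction.

(ii) The list $\widehat A$ is independent of $Z$, and by (A.7) it contains $J$ with probability $1-O(n^{-1})$. On the event of Step 1, $\widehat L(Z)\ne L^*(Z)$ implies $|d_{\widehat A}(Z)|\le\delta$. Applying (A.5) conditionally on the data gives the first assertion.

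Since $q_1$ in (A.7) is arbitrary, $\theta(\widehat A,\vec h)\to0$ in probability. For $Z=(W_1,\ldots,W_p)$, Lemma 2(a) then shows that the log-ratios defining $L^*(Z)$ and $\widetilde L(Z)$ both converge in probability to $\Lambda$. By (3.4) and Lemma 2(a), $P(\Lambda=0)=0$, so their signs agree with probability tending to 1. Reflection gives the same conclusion under $\Pi_2$. $\square$

### A.5. *Proof of Proposition 3.2*

We first check the regularity conditions. For Normal $\phi$,
$$\lambda_h(w)=-\tfrac12w^2+c_h(w),\qquad c_h(w)=\log\int K(v)\,\phi(hv)\,e^{whv}\,dv.$$
The derivatives of $c_h$ are cumulants of distributions supported within $O(h)$ of zero, so each is $O(h)$ uniformly in $w$. This gives CH(5.7) and CH(5.8), uniformly for small $h$.

For fixed $\nu\ne0$, the function $\lambda_h(w+\nu)-\lambda_h(w)$ has derivative $-\nu\{1+O(h)\}$ and bounded higher derivatives. Four integrations by parts show that the characteristic function of $D_{\nu,h}$ is $O(u^{-4})$, uniformly for small $h\ge0$. Thus CH(5.9) holds, even with the weight $1+u^2$. For any $\phi$, that weighted bound gives $F_{A,\vec h}$ three uniformly bounded derivatives once $A$ contains $J$, the case $\vec h=0$ following by Fatou's lemma. Lemma 2(a) and the Arzelà–Ascoli theorem then give (3.6).

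With $\Phi$ the standard Normal distribution function,
$$R_0(A)=\Phi\Big\{-\tfrac12\Big(\sum_{k\in A}\nu_k^2\Big)^{1/2}\Big\}.\tag{A.8}$$
The shifts decrease strictly, so $k_q^0=q$ uniquely. Also $\nu_{q_0}^2=2^{-q_0}=n^{-o(1)}$. The remaining hypotheses are immediate.

For (i) we use Le Cam's two-point argument. Since $\nu_{q_0-1}-\nu_{q_0}\le n^{-1}$, interchanging these two features changes the law of the data by $O(n^{-1/2})$ in total variation. The algorithm treats features symmetrically. So the ideal order, and that order with these two indices interchanged, are selected with probabilities differing by $o(1)$. The two events are disjoint, which proves (i).

Finally, given the data, $\widehat L$ uses only $q_0$ components of $Z$. By (A.8) its error rate is at least $R_0(1,\ldots,q_0)$, which is bounded away from zero. This proves (ii). Moreover,
$$P\{\widehat L(Z)\ne\widetilde L(Z)\}\ge R_0(1,\ldots,q_0)-R_0(1,\ldots,p)\ge c\,\nu_{q_0+1}^2,$$
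which proves (iii). $\square$
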